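# Causal Gaussian Processes Lose Their Uncertainty About Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Causal Gaussian process (CGP) explains confounded data with a discrete latent state that selects a treatment distribution and a response function. Because such models can approximate any causal model, their posterior has been proposed as a summary of what confounded data leave undetermined. We ask whether this uncertainty survives as the sample size $N$ grows. For a dense class of observational distributions, we prove that it does not: the posterior of the treatment effect contracts to a single function, even with infinitely many latent states. Identifiability does not explain this, since for each of these distributions, CGPs with $O(\log N)$ states reproduce the data with arbitrarily large confounding bias. The posterior rejects them because they occupy too little prior volume. When a Gaussian regression on a Gaussian treatment fits the data, as in every linear Gaussian causal model, the posterior moves all but $N^{-1/2+o(1)}$ of the weight to one state and returns the confounded regression at that rate.

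## 1 Introduction

Bayesian inference offers a convenient way to handle effects that are not identifiable. One places a prior on a rich family of causal models, conditions on the observations, and reports the spread that remains. In the standard theory, the posterior tends to the conditional prior on the identified set, so this spread persists (Poirier, 1998; Moon and Schorfheide, 2012; Gustafson, 2015). Zhang, Chen and Bareinboim (2026) bring the approach to continuous treatments. They show that models with finitely many latent states approximate the observational distribution and treatment effect of any causal model. They then put a stick-breaking prior on the states and a Gaussian process (GP) prior on each state's response function.

An approximation theorem shows that the right explanation is available to the learner. It does not show that the posterior gives it any weight. One of their benchmarks illustrates the difference.

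**Example 1.** Let $X\gets -U$ and $Y\gets X+U+E$, where $U$ and $E$ are independent centered Gaussians. The treatment effect is $\mathbb E_x[Y]=x$, although the observed $X$ and $Y$ are independent. A CGP with one state and a flat response fits the observations. A CGP with $O(\log N)$ states and the correct effect also fits them, so closely that $N$ samples cannot separate the two. We will show that the posterior selects the first explanation and concentrates within $N^{-1/2+o(1)}$ of the zero function. $\blacksquare$

Overconfidence in latent confounder models has been noticed before. Parametric restrictions may identify the effect and so shrink the posterior to a point (D'Amour, 2019). A prior may rule out confounding before any data arrive (Linero, 2021). Silva and Evans (2016) show how sensitive such posteriors are to the prior, and Dhir et al. (2024) use marginal likelihoods to separate causal directions that the likelihood cannot separate. The effect studied here concerns a family that approximates every causal model, in which the data themselves remove the uncertainty about a non-identified quantity.

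The closest technical work concerns surplus mixture components. Rousseau and Mengersen (2011) show when a finite overfitted mixture empties them. Ascolani (2026) proves emptying at rate $N^{-1/2+o(1)}$ for Dirichlet process location mixtures with a known kernel. We follow their strategy of comparing prior mass with a lower bound on the evidence. Their components are finite dimensional, however, and a good fit already forces the mixing measure close to the truth. With an unknown shared variance, Bariletto et al. (2026) obtain logarithmic rates under a compact support assumption. Nguyen et al. (2026) note that a cluster of atoms can compensate for an underestimated variance, and remove this ambiguity with an estimator that maximizes the variance. In a CGP the components are functions, the variances are unknown, and a good fit places no bound on the effect. We know of no earlier contraction theorem for a latent functional in this setting.

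Our contributions are as follows. (1) We show that $O(\log N)$ states suffice to hide arbitrarily large confounding bias behind any observational distribution of finite type. (2) We prove that the CGP posterior nevertheless contracts to one effect, however many states it is given. (3) For a single type, we prove that the posterior discards the confounder at a nearly parametric rate. All proofs are in Appendix A.

## 2 Evaluating Treatment Effects With a Causal Gaussian Process

We write $W=(X,Z)\in\mathbb R^k$ for the treatment and the (possibly absent) covariates, and $Y\in\mathbb R$ for the outcome. The $\mathrm N(0,\tau^2)$ density is $\varphi_\tau$, and $\xi,\xi'$ are independent standard normal variables. Marginal densities are indicated by their arguments.

**Causal Generative Models.** A latent state $u$ is drawn with probability $p_u$. Given $u$, the vector $W$ has the $\mathrm N(\mu_u,\Sigma_u)$ density $\gamma_u$, and $Y\gets h_u(W)+\tau\xi$. With $\theta$ collecting these parameters, the observational density and the treatment effect $\mathbb E_x[Y\mid z]$ are

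$$
f_\theta(w,y)=\sum_u p_u\gamma_u(w)\varphi_\tau\big(y-h_u(w)\big),\qquad
T_\theta(x,z)=\sum_u P_\theta(u\mid z)\,h_u(x,z).
$$

This is the model of Zhang et al. (2026, Sec. 4.2), with two details fixed. We take $X$ given $(z,u)$ to have affine mean and constant covariance. We also include an unknown outcome variance, as their Appendix B does. As a density model, it is a mixture of GP experts (Meeds and Osindero, 2006).

**Prior.** Under the prior $\Pi$, the following blocks are independent.

- **(A1)** The weights follow a stick-breaking process truncated at $d_N\le\infty$ states. Its Beta parameters lie in a fixed compact subset of $(0,\infty)$.
- **(A2)** The pairs $(\mu_u,\Sigma_u)$ are i.i.d. They and $\tau$ have positive continuous densities. Some positive power of each of $|\mu_u|$, $\|\Sigma_u^{\pm1}\|$ and $\tau^{\pm1}$ is integrable.
- **(A3)** The curves $h_u$ are independent centered GPs with kernels $s_u^2\exp(-|w-w'|^2/2\lambda_u^2)$. The pairs $(s_u,\lambda_u)$ are i.i.d. on a compact subset of $(0,\infty)^2$, and may be constant.

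Condition (A1) includes the Dirichlet process, its truncations, and the uniform Dirichlet prior on a fixed number of states. We write $\underline\lambda$ and $\bar\lambda$ for the extreme length scales, and $\mathcal H$ for the reproducing kernel Hilbert space (RKHS) at length scale $\bar\lambda$.

**Posterior Evaluation Problem.** The learner receives $N$ i.i.d. observations $\mathcal D_N$ from a density $f_0$, with law $P_0$. We study the exact posterior of $T_\theta$. On a fixed ball $B\subset\mathbb R^k$, we compare effects by the truncated $L_1$ distance

$$
D_B(T,T')=\int_B\min\{1,|T(w)-T'(w)|\}\,dw .
$$

## 3 Hiding Confounding in a Few Latent States

We consider observational distributions that a CGP can fit exactly.

**Definition 3.1 (Finite Type).** A density is of *finite type* if

$$
f_0(w,y)=\sum_{j=1}^{d_0}p_j^0\gamma_j^0(w)\varphi_{\tau_0}\big(y-m_j(w)\big),
$$

where $p^0_j>0$, $\tau_0>0$, the $\gamma_j^0$ are nondegenerate Gaussian densities, and each $m_j$ is a polynomial of degree at most two plus an element of $\mathcal H$. Its *nominal effect* is $T_0(x,z)=\sum_jP_0(j\mid z)\,m_j(x,z)$.

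These distributions are weakly dense among all laws of $(W,Y)$. The definition restricts only the observations, so the actual effect need not be $T_0$. For $d_0=1$, the nominal effect is the ordinary regression $\mathbb E[Y\mid w]$. Our first result shows that the CGP family itself contains many competing explanations.

**Theorem 3.2.** *Let $f_0$ be of finite type. There is a continuous function $\Psi(x,z)$, strictly increasing in the first treatment coordinate, such that for every $\kappa\in\mathbb R$:*

1. *some structural causal model (SCM) has observational density $f_0$ and effect $T_0+\kappa\Psi$;*
2. *for every $N\ge2$, some $\theta_N$ with at most $C_\kappa\log N$ states satisfies $T_{\theta_N}=T_0+\kappa\Psi$ and $\|f_{\theta_N}-f_0\|_1\le N^{-2}$.*

The laws of $\mathcal D_N$ under $f_0$ and $f_{\theta_N}$ differ by at most $1/N$ in total variation. Hence no test separates them.

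**Example 2.** In Example 1, let $V=X+\varsigma\xi'$ for a small $\varsigma>0$, and give the latent value $v$ the response $h_v(x)=x-v$. Then $h_V(X)=-\varsigma\xi'$ is independent of $X$, while $\mathbb E[h_V(x)]=x$. Reducing $\tau^2$ by $\varsigma^2$ restores the observed variance of $Y$. Replacing $V$ by a grid of $O(\log N)$ values gives $\theta_N$. $\blacksquare$

## 4 Concentration of the Causal Posterior

In Example 2, the model hides confounding by lowering $\tau$ and letting many curves jointly imitate the missing noise. This section shows that the prior charges too much for that arrangement.

### 4.1 Finitely Many Types

**Theorem 4.1.** *Assume (A1)–(A3). Let $f_0$ be of finite type, and let $d_0\le d_N\le\infty$ be any sequence. For every ball $B$,*

$$
\Pi\Big(D_B(T_\theta,T_0)>e^{-(\log N)^{1/10}}\ \Big|\ \mathcal D_N\Big)\to0\quad\text{in }P_0\text{-probability}.
$$

Credible balls therefore shrink faster than every power of $1/\log N$, although the identified set is unbounded. The conclusion also holds when the data come from the model $\theta_N$ of Theorem 3.2, which belongs to the fitted family once $d_N\ge C_\kappa\log N$.

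The proof compares two prior masses. Fitting the data with $d_0$ curves has prior probability at least $\exp\{-C(\log N)^{k+3/2}\}$. Imitating Gaussian noise forces the curves to satisfy $(\log N)^{3/5}$ moment equations at each of about $(\log N)^k$ inputs, each to accuracy $N^{-c}$. This has probability at most $\exp\{-c(\log N)^{k+8/5}\}$. So the posterior sets $\tau$ close to $\tau_0$, and analyticity then ties every substantial state to one of the curves $m_j$.

The models on which the posterior fails turn out to be dense, just as the CGP models are.

**Corollary 4.2.** *Assume (A1)–(A3) and $d_N\to\infty$. Fix a ball $B$, an SCM with effect $T$, and a weak neighborhood of its observational distribution. Some SCM has the same effect $T$, has its observational distribution in that neighborhood, and satisfies $\Pi(D_B(T_\theta,T)\le c\mid\mathcal D_N)\to0$ in probability for some $c>0$.*

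### 4.2 A Single Type

With one type, we can determine what happens to the latent state.

**Theorem 4.3.** *Assume (A1)–(A3), with one fixed kernel shared by all states. Let $f_0(w,y)=\gamma^0(w)\varphi_{\tau_0}(y-m(w))$, where $\gamma^0$ is a nondegenerate Gaussian density and $m$ is an affine function plus an element of $\mathcal H$. For every sequence $1\le d_N\le\infty$, every ball $B$ and every $\eta>0$,*

$$
\Pi\Big(\max_u p_u\ge1-N^{-1/2+\eta}\ \text{ and }\ D_B(T_\theta,m)\le N^{-1/2+\eta}\ \Big|\ \mathcal D_N\Big)\to1
$$

*in $P_0$-probability.*

Every nondegenerate linear Gaussian SCM has an observational density of this form, however strong its confounding. On such data, the CGP converges to the curve that ordinary GP regression estimates, with an uncertainty of nearly parametric order.

## 5 Benchmark Models

Each of the four synthetic benchmarks of Zhang et al. (2026) has a Gaussian treatment and a single observed curve. The linear benchmark satisfies Definition 3.1 as it stands. The other three are noiseless, and satisfy it once independent Gaussian measurement error of any positive variance is added to $Y$. This leaves their effects unchanged. The table follows by direct calculation, with $U\sim\mathrm N(0,1)$.

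| Benchmark | Actual effect | Limit of the posterior | Theorems |
|---|---|---|---|
| Polynomial | $1-x^2$ | $3x^2$ | 4.1 |
| Logistic | $\mathbb E[(1+e^{U-x})^{-1}]$ | $1/2$ | 4.1, 4.3 |
| Phase | $\sin^2x-(1-e^{-2})/2$ | $0$ | 4.1, 4.3 |
| Linear | $x$ | $0$ | 4.1, 4.3 |

These limits do not contradict the wide bands reported in that paper. Those bands come from a mean-field approximation with $N=1000$ and a prior that strongly favors narrow treatment distributions. Our results concern the exact posterior as $N\to\infty$, and their constants depend on the prior. Condition (A3) also requires the half-normal length-scale prior used there to be truncated to a compact range.

## 6 Conclusions

The ability to approximate every causal model does not make a posterior robust to confounding. On a dense class of observational distributions, the CGP posterior settles on one effect among many that fit the data equally well, and adding latent states does not prevent this. A prior meant to retain uncertainty should place it on directions that the observations cannot penalize, such as $\kappa$ in Theorem 3.2. We do not claim that the rate in Theorem 4.1 is optimal. Distributions that are not of finite type, and models with $\tau$ fixed at zero, remain open.

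## A Proofs

We first collect facts about the GP prior and restrict the posterior to models that fit the data. We then bound the prior mass of models that imitate noise, and finally prove the theorems.

Throughout, $N$ is large, $\ell=\log N$ and $K=\lceil\ell^{k+2}\rceil$. Constants $c,C>0$ may change from line to line, but do not depend on $N$, $d_N$ or $\theta$. We write $B_\rho$ for the centered ball of radius $\rho$ in $\mathbb R^k$, $|E|$ for Lebesgue measure, and $H(f,g)=\|\sqrt f-\sqrt g\|_2$. States beyond $d_N$ receive weight zero and independent prior draws of their other parameters.

**Analytic Response Functions.** A prior curve has the expansion

$$
h(\zeta)=s\,e^{-\zeta\cdot\zeta/2\lambda^2}\sum_{a\in\mathbb N^k}\xi_a\frac{(\zeta/\lambda)^a}{\sqrt{a!}}
$$

with i.i.d. standard normal $\xi_a$. It is therefore entire on $\mathbb C^k$, and $\mathbb E|h(\zeta)|^2=s^2e^{2|\operatorname{Im}\zeta|^2/\lambda^2}$. Elements of $\mathcal H$ have the same form with square-summable coefficients. Define

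$$
\|g\|_*^2=\int_{\mathbb C^k}|g(\zeta)|^2(1+|\zeta|)^{-2k-4}e^{-3|\operatorname{Im}\zeta|^2/\underline\lambda^2}\,d\zeta .
$$

Then $\|m_j\|_*<\infty$ and $\mathbb E\|h\|_*^2\le C$. Gaussian concentration gives $\Pi(\|h\|_*>t)\le2e^{-ct^2}$. For entire $g$, the mean value inequality gives

$$
|g(\zeta)|\le C\|g\|_*(1+|\zeta|)^{k+2}e^{C|\operatorname{Im}\zeta|^2}.\tag{1}
$$

Fix $R=C\sqrt\ell$ with $P_0(|W|>R)\le N^{-2}$. By (1), we can fix $L=\ell^{C}\ge K$ such that $|g|\le L$ on $B_R$ whenever $\|g\|_*\le4K$.

**Proposition A.1 (Propagation of Smallness).** *Let $g$ be entire with $\|g\|_*\le4K$, and let $\rho\ge1$ and $0<\beta\le1/2$. If $|g|\le\epsilon\le1$ on a set $E\subset B_\rho$ with $|E|\ge\beta\rho^k$, then*

$$
\sup_{B_\rho}|g|\le CKe^{C\rho^2}\epsilon^{c/\log(1/\beta)} .
$$

*Proof.* We use the minimum modulus theorem (Levin, 1980, Ch. I, Thm. 11). Let $F$ be holomorphic on $|t|\le2e\varrho$, with $F(0)=1$ and $|F|\le A$, and let $0<\alpha\le1$. Then $|F|\ge A^{-q}$ on $|t|\le\varrho$, with $q=2+\log(3e/2\alpha)$, outside disks whose radii sum to at most $4\alpha\varrho$.

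By (1), $G=CKe^{C\rho^2}\ge1$ bounds $|g|$ on $|\zeta|\le12\rho$. Take $w\in B_\rho$ with $g(w)\ne0$. In polar coordinates about $w$, some unit vector $v$ satisfies $|\{t\in[0,2\rho]:w+tv\in E\}|\ge c\beta\rho$. Apply the theorem to $F(t)=g(w+tv)/g(w)$, with $\varrho=2\rho$ and $\alpha$ a small multiple of $\beta$. The disks miss a point of $E$, so $\epsilon/|g(w)|\ge(|g(w)|/G)^q$. Hence $|g(w)|\le G\epsilon^{1/(q+1)}$. $\square$

For a nondegenerate Gaussian density $\gamma$, the covariance operator of $h$ on $L_2(\gamma)$ has eigenvalues $\vartheta_a=s^2\prod_{i\le k}(1-q_i)q_i^{a_i}$, for $a\in\mathbb N^k$ (Rasmussen and Williams, 2006, Sec. 4.3.1). Under (A3), the $q_i$ stay in a compact subset of $(0,1)$. Put $\Lambda(t)=\sum_a(t+\frac12\log\vartheta_a)_+$. Counting lattice points shows that, for large $t$ and $0\le t'\le t$,

$$
ct^{k+1}\le\Lambda(t)\le Ct^{k+1},\qquad\Lambda(t)-\Lambda(t')\le Ct^k(t-t').\tag{2}
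$$

**Proposition A.2 (Small Balls).** *Given $(s,\lambda)$, every $g$ satisfies $\Pi(\|h-g\|_{L_2(\gamma)}\le e^{-t})\le e^{-\Lambda(t)}$. If $m$ is a polynomial of degree at most $D$ plus an element of $\mathcal H$, then*

$$
\Pi\big(\|h-m\|_{L_2(\gamma)}\le2N^{-1/2}\big)\ge\exp\big\{-\Lambda(\ell/2)-C\ell^k\log\ell-C\ell^{k/2+D}\big\}.
$$

*Proof.* The eigen-coordinates of $h$ are independent $\mathrm N(0,\vartheta_a)$ variables. Each lies in a given interval of length $2e^{-t}$ with probability at most $\min\{1,e^{-t}/\sqrt{\vartheta_a}\}$. This proves the first bound.

For the second, let $\epsilon=N^{-1/2}$. Choose $n=O(\ell^k)$ coordinates so that the remaining eigenvalues sum to at most $\epsilon^2/4$. The remaining coordinates have squared norm at most $\epsilon^2/2$ with probability at least $1/2$. Each chosen coordinate is at most $\epsilon/\sqrt{2n}$ in modulus with probability at least $cn^{-1/2}\min\{1,\epsilon/\sqrt{\vartheta_a}\}$. Thus $\Pi(\|h\|_{L_2(\gamma)}\le\epsilon)\ge\exp\{-\Lambda(\ell/2)-C\ell^k\log\ell\}$.

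By the Cameron–Martin inequality, centering the ball at an RKHS element $g$ costs at most a factor $\exp(-\|g\|_{\rm RKHS}^2/2)$. Comparing spectral densities shows that $\mathcal H$ embeds, with uniformly bounded norm, in the RKHS of every kernel in (A3). Write the polynomial part of $m$ as $\pi*\phi$, where $\phi$ is the $\mathrm N(0,\lambda^2I)$ density and $\pi$ is a polynomial of degree at most $D$. The function $(\pi\mathbf 1_{B_\rho})*\phi$ has squared RKHS norm at most $C\int_{B_\rho}\pi^2\le C\rho^{k+2D}$. It is within $Ce^{-c\rho^2}$ of $\pi*\phi$ in $L_2(\gamma)$. Take $\rho=C\sqrt\ell$. $\square$

**Restricting to Models That Fit.** The next two propositions follow the standard evidence and testing scheme (Ghosal and van der Vaart, 2017, Ch. 8).

**Proposition A.3 (Evidence).** *There is a constant $C$ such that $\Pi(A_N\mid\mathcal D_N)\to0$ in probability whenever $\Pi(A_N)=o(\mathcal E_N)$. Here $\mathcal E_N=\exp(-C\ell^{k+3/2})$. Under the assumptions of Theorem 4.3, one may instead take $\mathcal E_N=\exp\{-\Lambda(\ell/2)-C\ell^{k+1/2}\}$, with $\Lambda$ computed for $\gamma^0$.*

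*Proof.* Let $\mathcal N$ be the following event. The parameter $\tau$ and the $(p_j,\mu_j,\Sigma_j)$ for $j\le d_0$ are within $C/N$ of their values in $f_0$, and $\|h_j-m_j\|_{L_2(\gamma^0_j)}\le2N^{-1/2}$ for $j\le d_0$. The finite-dimensional conditions have probability at least $N^{-C}$. Proposition A.2, with $D=2$ or $D=1$ respectively, gives $\Pi(\mathcal N)\ge N\mathcal E_N$. On $\mathcal N$, the log-sum inequality applied to the first $d_0$ states gives $\mathrm{KL}(f_0,f_\theta)\le C/N$.

Let $\mathcal L_\theta$ be the likelihood ratio of $\mathcal D_N$ against $f_0$. Since $\mathbb E(\log\mathcal L_\theta)_+\le\mathbb E\mathcal L_\theta=1$, we have $\mathbb E(\log\mathcal L_\theta)_-\le C$ on $\mathcal N$. By Jensen's and Markov's inequalities, $\int\mathcal L_\theta\,d\Pi\ge\Pi(\mathcal N)/N\ge\mathcal E_N$ with probability tending to one. Finally, $\mathbb E\int_{A_N}\mathcal L_\theta\,d\Pi=\Pi(A_N)$. $\square$

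Write $a_u=p_u\gamma_u$, and let $\tilde f$ be the part of $f_\theta$ contributed by the states $u\le K$.

**Proposition A.4 (Fitting Models).** *There is $\delta=\ell^CN^{-1/2}$ such that the posterior probability of the following set $\mathcal G$ tends to one:*

$$
\max_{u\le K}\|h_u\|_*\le K,\qquad\sum_{u>K}p_u(1+\|h_u\|_*)\le N^{-2},\qquad\tau\le C,\qquad H(\tilde f,f_0)\le\delta .
$$

*On $\mathcal G$, we have $\|\tilde f-f_0\|_1\le2\delta$ and $\|f_\theta-f_0\|_1\le3\delta$.*

*Proof.* Form a sieve from the first two conditions, together with $|\mu_u|,\|\Sigma_u^{\pm1}\|,\tau^{\pm1}\le e^K$ for $u\le K$. Since $\mathbb E\sum_{u>K}p_u\le e^{-cK}$, its complement has prior mass at most $e^{-cK}=o(\mathcal E_N)$.

Censor the data by replacing every observation with $|W|>R$ by a common symbol. This lowers the squared Hellinger distance to $f_0$ by at most $2/N$. By (1) and Cauchy's estimates, each $h_u$ with $u\le K$ is within $e^{-2K}$ on $B_R$ of its Taylor polynomial of degree $CK$. Round these polynomials and the finite-dimensional parameters to precision $e^{-CK}$. This covers the censored laws of the sieve by $\exp(\ell^C)$ Hellinger balls of radius $N^{-1/2}$.

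A Hellinger ball of radius at most $\epsilon/2$, centered at distance $\epsilon$ from the null law, can be tested against that law with both errors at most $e^{-cN\epsilon^2}$ (Ghosal and van der Vaart, 2017, App. D). Take a union of these tests. If the exponent in $\delta$ is large enough, we obtain a test of $f_0$ against the sieve elements with $H(f_\theta,f_0)>\delta/2$ whose errors are both $o(\mathcal E_N)$. The evidence bound then shows that these elements have vanishing posterior mass.

The remaining elements satisfy $H(\tilde f,f_0)\le\delta$, since $H(\tilde f,f_\theta)\le1/N$. They also satisfy $\tau\le C$, because the density of $Y$ is at most $1/\tau$ and must put mass $1/2$ on a fixed interval. $\square$

We will use the fit through denoised moments, as in Wu and Yang (2020). Let $\sigma=\min\{\tau,\tau_0\}$, and define

$$
\nu_w=\sum_{u\le K}a_u(w)\,\mathrm N\big(h_u(w),\tau^2-\sigma^2\big),\qquad
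\nu_w^0=\sum_jp_j^0\gamma_j^0(w)\,\mathrm N\big(m_j(w),\tau_0^2-\sigma^2\big).
$$

Let $\Delta(w)=\int|\tilde f-f_0|(w,y)\,dy$, so that $\int\Delta\le2\delta$ on $\mathcal G$. Suppose that $|w|\le R$, $\tau\le C$ and $|h_u(w)|\le L$ for all $u\le K$. Then

$$
\Big|\int t^i\,d(\nu_w-\nu_w^0)\Big|\le(4L)^i\big(\Delta(w)+1/N\big),\qquad0\le i\le\ell.\tag{3}
$$

To see this, split $\int y^i(\tilde f-f_0)\,dy$ at $|y|=2L$. The inner part is at most $(2L)^i\Delta(w)$. Gaussian tails bound the outer part by $(C+\Delta(w))N^{-2}$. So the integral is at most $(3L)^i(\Delta(w)+1/N)$ in modulus, the case $i=0$ being immediate. Integrating the polynomial $\mathbb E(y+\sqrt{-1}\,\sigma\xi)^i$ in place of $y^i$ removes the $\mathrm N(0,\sigma^2)$ convolution. The bound $\mathbb E(3L+\sigma|\xi|)^i\le(4L)^i$ then gives (3).

**The Prior Cost of Imitating Noise.** The following estimate is the main step. It uses the moment matrices of Lindsay (1989) to select coordinates in which the fitting curves have small volume. Put $r=\exp(-\ell^{1/3})$.

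**Proposition A.5.** $\Pi\big(\mathcal G\cap\{\tau^2\le\tau_0^2-r^2\}\big)\le\exp(-c\ell^{k+8/5})$.

*Proof.* Condition on everything except the curves, and suppose $v^2=\tau_0^2-\tau^2\ge r^2$. Let $M=\lfloor\ell^{3/5}\rfloor$. Choose a cube $\mathcal C\subset B_R$ of side $c\sqrt\ell$ on which $f_0(w)\ge N^{-1/20}$. For $w\in\mathcal C$, let $A_w\subset[-L,L]^K$ be the set of vectors $(t_u)=(h_u(w))_{u\le K}$ for which $\Delta(w)\le N^{-2/5}$.

*Step 1: one input.* Put $b_u=a_u(w)/f_0(w)$. On $A_w$, (3) shows that the moments of $\sum_ub_u\delta_{t_u}$ up to order $2M$ are within $N^{-1/3}$ of those of the probability measure $\nu_w^0/f_0(w)$. Let $\mathsf A$ and $\mathsf A^0$ be the $M\times M$ moment matrices of these two measures, with entries indexed by $0\le i,j<M$.

The measure $\nu_w^0/f_0(w)$ is a mixture of laws $\mathrm N(m,v^2)$ with $|m|\le L$. For each such law, the orthonormal polynomials are $\mathbb E((t-m)/v+\sqrt{-1}\,\xi)^i/\sqrt{i!}$. For $i<M$, their coefficients have $\ell_1$ norm at most $(3L/r)^M$. Hence

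$$
\lambda_{\min}(\mathsf A^0)\ge M^{-1}(r/3L)^{2M}=N^{-o(1)},
$$

because $3/5+1/3<1$. Since $\|\mathsf A-\mathsf A^0\|\le MN^{-1/3}$, it follows that $\det\mathsf A\ge N^{-o(M)}$.

For $S\subset\{1,\dots,K\}$, let $b_S=\prod_{u\in S}b_u$, and let $\mathrm{Van}_S$ be the Vandermonde determinant of $(t_u)_{u\in S}$. The Cauchy–Binet formula gives

$$
\det\mathsf A=\sum_{|S|=M}b_S\,\mathrm{Van}_S^2 .
$$

There are at most $K^M$ terms, and $|\mathrm{Van}_S|\le(2L)^{M^2}=N^{o(M)}$. So at every point of $A_w$, some $S$ satisfies $b_S|\mathrm{Van}_S|\ge N^{-M/12}$. Let $A_{w,S}$ be the subset of $A_w$ where $S$ does so.

Fix the coordinates outside $S$. The map $(t_u)_{u\in S}\mapsto(\sum_{u\in S}b_ut_u^i)_{i=1}^M$ sends the resulting section of $A_{w,S}$ into a cube of side $2N^{-1/3}$. Its Jacobian has modulus $M!\,b_S|\mathrm{Van}_S|$. By Bézout's theorem, each value has at most $M!$ preimages with nonzero Jacobian. The area formula therefore bounds the volume of the section by $2^MN^{-M/4}$. Summing over $S$, we obtain for every mean $g\in\mathbb R^K$,

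$$
\mathrm N(g,N^{-1/4}I)(A_w)\le K^M2^MN^{-M/4}N^{M/8}\le N^{-M/10}.\tag{4}
$$

*Step 2: many inputs.* Place $n\ge c\ell^k$ points $w_i$ on a cubic grid of spacing $\alpha=C_1/\sqrt\ell$, so that every cell $w_i+[0,\alpha)^k$ lies in $\mathcal C$. We bound the kernel matrix from below by the usual Fourier argument (see Schaback, 1995). If $\hat k$ is the spectral density of the kernel, then for $x\in\mathbb R^n$,

$$
\int\Big|\sum_ix_ie^{\sqrt{-1}\,\omega\cdot w_i}\Big|^2\hat k(\omega)\,d\omega\ \ge\ (2\pi/\alpha)^k|x|^2\min_{[-\pi/\alpha,\pi/\alpha]^k}\hat k\ \ge\ N^{-1/4}|x|^2,
$$

provided $C_1$ is large. Thus, for every shift $t\in[0,\alpha)^k$, the array $(h_u(w_i+t))_{u,i}$ is the sum of a Gaussian array and independent i.i.d. $\mathrm N(0,N^{-1/4})$ noise. Condition on the first summand and apply (4) at each grid point. The probability that $(h_u(w_i+t))_u\in A_{w_i+t}$ for all $i$ is at most $N^{-Mn/10}$.

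On $\mathcal G$, the average of $\sum_i\Delta(w_i+t)$ over $t$ is at most $2\delta\alpha^{-k}=o(N^{-2/5})$. So this event occurs for at least half of the shifts. Fubini's theorem bounds the conditional probability of $\mathcal G$ by $2N^{-Mn/10}\le\exp(-c\ell^{k+8/5})$. $\square$

**From Curves to Effects.** Merge types that have the same curve. Let $m_1,\dots,m_{d_1}$ be the distinct curves, and let $F_j^0$ be the sum of the terms $p^0\gamma^0$ attached to $m_j$. A bar denotes integration over $x$.

**Proposition A.6.** *Let $\theta\in\mathcal G$, and let $G_1,\dots,G_{d_1}$ be disjoint subsets of $\{1,\dots,K\}$. Put $F_j=\sum_{u\in G_j}a_u$ and $\omega=\sum_j\|F_j-F_j^0\|_1$. Then*

$$
D_B(T_\theta,T_0)\le CK\omega+C\delta+C\sum_j\sum_{u\in G_j}\int_B\bar a_u(z)\,|h_u-m_j|\,dw .
$$

*Proof.* Since $f_0(z)\ge c$ on $B$, we have $D_B\le C\delta+C\int_Bf_\theta(z)|T_\theta-T_0|\,dw$. Moreover,

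$$
f_\theta(z)(T_\theta-T_0)=\sum_j\sum_{u\in G_j}\bar a_u(h_u-m_j)+\sum_j(\bar F_j-\bar F_j^0)m_j+\sum_{u\notin\bigcup G_j}\bar a_uh_u+\big(f_0(z)-f_\theta(z)\big)T_0 .
$$

The ungrouped states have total weight at most $\omega$. By (1) and the definition of $\mathcal G$, the last three terms have $L_1(B)$ norms at most $C\omega$, $CK\omega+CN^{-2}$ and $C\delta$. $\square$

**Proof of Theorem 3.2.** Let $e_j(w)$ be the standardized residual of the first treatment coordinate given the other coordinates of $W$, under $\gamma_j^0$. Choose $\varsigma>0$ such that $\tau^2=\tau_0^2-\kappa^2\varsigma^2>0$. Draw $J\sim p^0$ and $W\sim\gamma_J^0$, and set

$$
V=e_J(W)+\varsigma\xi',\qquad Y=m_J(W)+\kappa\big(e_J(W)-V\big)+\tau\xi .
$$

Then $(W,Y)$ has density $f_0$. Now regard $(J,V)$ as the latent state. Given this state, $W$ is a nondegenerate Gaussian, and the response is $m_J+\kappa(e_J-V)$. The variable $V$ is a centered Gaussian independent of $(J,Z)$. So the effect is $T_0+\kappa\Psi$, where $\Psi(x,z)=\sum_jP_0(j\mid z)e_j(x,z)$. This proves the first claim.

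For the second, we discretize $V$; exponentially accurate discretizations of a Gaussian mixing law are known (Wu and Verdú, 2010). Restrict $V$ to $\{i/\sqrt M:|i|\le M\}$, with weights proportional to its density. Keep all conditional laws given $(J,V)$. The new $V$ is still centered and independent of $(J,Z)$, so the effect is unchanged.

In the continuous model, $V$ given $(J,W,Y)$ is Gaussian with the fixed variance $\varsigma^2\tau^2/\tau_0^2$. By Poisson summation, the Riemann sum of this conditional density over $M^{-1/2}\mathbb Z$ is $1+O(e^{-cM})$, uniformly in its mean. The omitted nodes carry mass $O(e^{-cM})$. Hence the observational density changes by $O(e^{-cM})$ in $L_1$. Take $M=\lceil C_\kappa\log N\rceil$. $\square$

**Proof of Theorem 4.1.** By Propositions A.3–A.5, it suffices to treat $\theta\in\mathcal G$ with $\tau^2>\tau_0^2-r^2$. The rest of the argument is deterministic.

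*Step 1: the noise variance.* Let $Q_w(t)=\prod_{j\le d_1}(t-m_j(w))$. Suppose $v^2=\tau^2-\tau_0^2>0$. Then $\int Q_w^2\,d\nu_w^0=0$. Since $Q_w$ is monic, its Hermite expansion gives $\int Q_w^2\,d\nu_w\ge\tilde f(w)v^{2d_1}$. Integrating (3) over $B_R$ yields $v^{2d_1}\le\ell^C\delta$. So in all cases $|\tau^2-\tau_0^2|\le r^2$.

Let $P_w$ be any measurable family of polynomials of degree at most $2d_1$ with coefficients bounded by $\ell^C$. Gaussian smoothing with variance at most $r^2$ changes their values on $[-L,L]$ by at most $\ell^Cr^2$. Therefore (3) gives

$$
\int_{B_R}\Big|\sum_{u\le K}a_uP_w(h_u)-\sum_jF_j^0P_w(m_j)\Big|\,dw\le\ell^C(r^2+\delta)\le r^{3/2}.\tag{5}
$$

*Step 2: the curves.* Let $\beta=\exp(-2\ell^{1/10})$. Choose $\rho=C\ell^{1/20}$ with $P_0(|W|>\rho)\le\beta^2$. Call a state $u\le K$ *heavy* if $p_u\ge\beta$. For a heavy state, $p_u\gamma_u(B_\rho^c)\le\beta^2+2\delta$, so $\gamma_u(B_\rho)\ge3/4$.

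Apply (5) with $P_w=Q_w^2$. By Markov's inequality, $Q_w(h_u(w))^2\le r$ on a subset of $B_\rho$ with $\gamma_u$-mass at least $1/2$. Hence for some $j$, we have $|h_u-m_j|\le r^{1/(2d_1)}$ on a set $E\subset B_\rho$ with $\gamma_u(E)\ge1/(2d_1)$. Then $P_0(W\in E)\ge\beta/(2d_1)-2\delta$. Since $f_0(w)$ is bounded, $|E|\ge c\beta\ge\beta^2\rho^k$. Proposition A.1 gives

$$
\sup_{B_\rho}|h_u-m_j|\le CK\exp\big(C\ell^{1/10}-c\ell^{7/30}\big)\le\epsilon:=\exp(-\ell^{0.22}).
$$

Assign each heavy state to one such $j$. This defines the groups $G_j$.

*Step 3: the weights.* For $i\ne j$, the set $\{w\in B_\rho:|m_i-m_j|\le\epsilon^{1/(4d_1)}\}$ has measure less than $\beta$. Otherwise Proposition A.1 would give $\sup_{B_\rho}|m_i-m_j|\le CK\exp(C\ell^{0.1}-c\ell^{0.12})\to0$, which is impossible for distinct entire functions. So outside a set $E'$ of measure at most $C\beta$, every $\Gamma_j=\prod_{i\ne j}(m_j-m_i)^2$ is at least $\epsilon^{1/2}$ on $B_\rho$.

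Apply (5) with the nonnegative polynomial $P_w(t)=\prod_{i\ne j}(t-m_i(w))^2$, and discard the states outside $G_j$. By Step 2,

$$
\int_{B_\rho}(F_j-F_j^0)_+\,\Gamma_j\,dw\le r^{3/2}+\ell^C\epsilon .
$$

On $E'\cup B_\rho^c$, the mass of $F_j$ is at most the $P_0$-mass of that set plus $2\delta$, which is at most $C\beta$. Thus $\int(F_j-F_j^0)_+\le C\beta$. The heavy states have total weight at least $1-K\beta-N^{-2}$, so $\omega\le CK\beta$. Proposition A.6 now gives $D_B(T_\theta,T_0)\le CK^2\beta+C\delta+C\epsilon\le\exp(-\ell^{1/10})$. $\square$

**Proof of Corollary 4.2.** Finite Gaussian mixtures with constant curves $m_j$ are weakly dense, so choose such an $f_0$ in the neighborhood. After adding a small constant to all curves if necessary, we have $D_B(T_0,T)>0$.

As in Zhang et al. (2026, Example 2), we define the outcome separately on and off the observed treatment. Let $U=(X',Z',Y')\sim f_0$, $Z\gets Z'$ and $X\gets X'$. Set $Y\gets Y'$ if $X=X'$, and $Y\gets T(X,Z)$ otherwise. The observational density is $f_0$. The effect is $T$, because $P(X'=x\mid Z')=0$ for every $x$. Apply Theorem 4.1 with $c=D_B(T_0,T)/2$. $\square$

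**Proof of Theorem 4.3.** We may assume $\eta<1/2$. We first prove that

$$
\Pi\Big(\mathcal G\cap\big\{\max_up_u\le1-N^{-1/2+\eta}\big\}\Big)\le\exp\Big\{-\Lambda(\ell/2)-\frac{c\,\ell^{k+1}}{(\log\ell)^{2k+2}}\Big\}.\tag{6}
$$

Condition on everything except $h_1,\dots,h_K$, and suppose the event in (6) remains possible. Let $\mathcal A$ be the set of tuples $(h_1,\dots,h_K)$ that place $\theta$ in $\mathcal G$. Relabel the first $K$ states so that $p_1$ is their largest weight. Then $1/(2K)\le p_1\le1-N^{-1/2+\eta}$.

Let $h^{\rm av}=K^{-1}\sum_{u\le K}h_u$ and $h^\circ=(h_u-h^{\rm av})_{u\le K}$. Since the curves are i.i.d. Gaussian, $h^{\rm av}$ and $h^\circ$ are independent, and $\sqrt K\,h^{\rm av}$ has the law of $h_1$. Call $h^\circ$ *admissible* if $\Pi(\mathcal A\mid h^\circ)>0$. We bound the cost of $h^{\rm av}$ and the cost of admissibility separately.

*Step 1: the average curve.* Suppose two tuples in $\mathcal A$ differ by a common shift $\chi$. The map $(w,y)\mapsto(w,y+\chi(w))$ preserves Lebesgue measure. So $f_0$ is within Hellinger distance $2\delta$ of its own shift, that is,

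$$
2\int\gamma^0\big(1-e^{-\chi^2/8\tau_0^2}\big)\,dw\le4\delta^2 .
$$

We have $|\chi|\le L$ on $B_R$, and (1) controls $\chi$ outside $B_R$. Hence $\|\chi\|_{L_2(\gamma^0)}\le\ell^C\delta$. Proposition A.2 and (2) give

$$
\Pi(\mathcal A\mid h^\circ)\le\exp\{-\Lambda(\ell/2)+C\ell^k\log\ell\}.\tag{7}
$$

*Step 2: a region where state 1 is present but not alone.* Let $b=a_1/\gamma^0$, and let $\rho_0=C\sqrt{\log\ell}$. The following statements hold under $W\sim\gamma_1$.

- We have $\mathbb E[1/b]=1/p_1$, so $b\ge p_1/8$ with probability at least $7/8$.
- We have $\int(a_1-\gamma^0)_+\le2\delta$. So $b\le2$ and $W\in B_{\rho_0}$ with probability $1-o(1)$.
- The function $\log b$ is a polynomial of degree at most two. Let $q$ be its $L_2(\gamma_1)$ norm. If $q$ is below a small constant, then $1/p_1=\mathbb Ee^{-\log b}\le1+Cq$. Hence $q\ge c(1-p_1)$ in all cases. The Carbery–Wright (2001) inequality states that $P(|\log b|\le tq)\le C\sqrt t$. It follows that $|1-b|\ge c(1-p_1)$ with probability at least $7/8$.

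Let $E$ be the set on which all these properties hold. Then $\gamma_1(E)\ge1/2$, so $\gamma^0(E)\ge p_1/2-2\delta$ and $|E|\ge c/K$. Also $\gamma^0\ge\ell^{-C}$ on $E$.

*Step 3: admissibility pins down $h_1$.* Fix $h_2,\dots,h_K$. Suppose two values of $h_1$, with difference $g$, both make $h^\circ$ admissible. Each of the two tuples then has a shift in $\mathcal A$. Call these shifted tuples $h^{(1)}$ and $h^{(2)}$, and put $\chi=h^{(1)}_2-h^{(2)}_2$. The tuples $h^{(1)}$ and $h^{(2)}+\chi$ differ only in their first coordinate, and there by $g$. In particular, $\|\chi\|_*\le2K$ and $\|g\|_*\le4K$.

By Markov's inequality, the errors $\Delta(w)$ of both tuples are at most $\ell^C\delta$ on a subset of $E$ with at least half its measure. Fix $w$ in this subset. Apply (3) to both tuples, translate the second by $\chi(w)$, subtract, and divide by $\gamma^0(w)$. Write $t=h_1^{(1)}(w)$, $v^2=\tau^2-\sigma^2$ and $v_0^2=\tau_0^2-\sigma^2$. We find that the first five moments of

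$$
b\,\big[\mathrm N(t,v^2)-\mathrm N(t-g,v^2)\big]\qquad\text{and}\qquad\mathrm N(m,v_0^2)-\mathrm N(m+\chi,v_0^2)
$$

agree to within $\ell^C\delta$.

Let $\Xi$ be the sum of a uniform variable between $t-g$ and $t$ and an independent $\mathrm N(0,v^2)$ variable. Define $\Xi'$ in the same way from $m$, $m+\chi$ and $v_0$. The $i$-th moments of the two signed measures are $i\,bg\,\mathbb E\,\Xi^{i-1}$ and $-i\,\chi\,\mathbb E\,\Xi'^{\,i-1}$. Therefore

$$
|bg+\chi|\le\ell^C\delta,\qquad|bg|\,\big|\mathbb E\,\Xi^i-\mathbb E\,\Xi'^{\,i}\big|\le\ell^C\delta\quad(i\le4).
$$

The fourth cumulant is a polynomial in these moments, and does not depend on the Gaussian summand. It equals $-g^4/120$ for $\Xi$ and $-\chi^4/120$ for $\Xi'$. Thus $|bg|\,|g^4-\chi^4|\le\ell^C\delta$. Substituting $\chi=-bg+O(\ell^C\delta)$ gives

$$
b\,|1-b^4|\,|g|^5\le\ell^C\delta .
$$

By Step 2, $|g|^5\le\ell^C\delta/(1-p_1)\le\ell^CN^{-\eta}$. So $|g|\le N^{-\eta/6}$ on a subset of $B_{\rho_0}$ with measure at least $c/K$.

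Apply Proposition A.1 with $\rho=\sqrt\ell/\log\ell$ and $\beta=\ell^{-C}$. It gives $\sup_{B_\rho}|g|\le\exp(-c\ell/\log\ell)$. Using (1) outside $B_\rho$, we obtain $\|g\|_{L_2(\gamma^0)}\le\exp(-c\ell/\log^2\ell)$. All values of $h_1$ that make $h^\circ$ admissible thus lie in one ball of this radius. By Proposition A.2 and (2),

$$
\Pi(h^\circ\text{ is admissible})\le\exp\{-c(\ell/\log^2\ell)^{k+1}\}.
$$

Multiplying by (7) proves (6). The bound in (6) is $o(\mathcal E_N)$ for the sharper choice of $\mathcal E_N$ in Proposition A.3. This proves the claim about the weights.

*Step 4: the effect.* Apply that claim with $\eta/2$ in place of $\eta$. We may then assume that $\theta\in\mathcal G$ and $1-p_1\le\epsilon=N^{-1/2+\eta/2}$. Take $G_1=\{1\}$, so that $\omega=\|a_1-\gamma^0\|_1\le\epsilon+2\delta$.

The cases $i=0,1$ of (3) give $\int_{B_R}|\sum_{u\le K}a_u(h_u-m)|\le\ell^C\delta$. Removing the states $u\ne1$ and replacing $a_1$ by $\gamma^0$ each cost at most $\ell^C\epsilon$. Hence $\int_B|h_1-m|\le\ell^C\epsilon$. Since the $z$-marginal of $\gamma^0$ is bounded,

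$$
\int_B\bar a_1|h_1-m|\,dw\le C\int_B|h_1-m|\,dw+\ell^C\omega\le\ell^C\epsilon .
$$

Proposition A.6 gives $D_B(T_\theta,m)\le\ell^C\epsilon\le N^{-1/2+\eta}$. $\square$
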